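\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

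\title{An Area Law for Approximate Quantum Filtering,\\ and Linear-Cost Filters for Lattice Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of solving the stochastic master equation (SME) of quantum filtering is exponential in the number of subsystems. We show that on a lattice any fixed accuracy, averaged over sites and time, can be reached at linear cost. The networks considered have finite-dimensional sites, bounded local couplings of arbitrary strength, and single-site homodyne or photon-counting detectors of arbitrary efficiency. No mixing, detectability or near-Gaussian condition is imposed.

The filter solves the SME of each block separately, with artificial noise in place of the couplings that leave the block. Its total excess mean-square error for the monitored observables is at most a constant times the surface area of the block in space-time. For $M$ sites of $\mathbb Z^d$, a horizon $T\ge C/\epsilon$ and coefficients constant on unit time intervals, this gives average excess error $\epsilon$ at cost $MT\exp(C\epsilon^{-d})$. The power $\epsilon^{-d}$ is optimal if exponentially secure local pseudorandom generators exist.

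When every site is under heterodyne detection, a variant of the filter recovers few-site conditional density operators, again on average. For lattices of damped Kerr cavities below the parametric threshold, with exponential photon-number moments at time zero, the error bounds hold up to logarithms and independently of the Fock cutoff.
\end{abstract}

\section{Introduction}

The best mean-square estimate of an observable of a continuously measured quantum system is given by the quantum filter \cite{Belavkin,BvHJ}. For $M$ modes with $N_s$ levels each, this filter propagates a matrix with $N_s^{2M}$ entries. To avoid that cost, Emzir, Woolley and Petersen \cite{EWP} introduced a quantum extended Kalman filter (EKF), and tested it on coupled Kerr cavities and on simultaneous homodyne detection and photon counting. Their error bound is local. It also does not compare the EKF with the optimal filter, and the EKF has no parameter with which a given accuracy could be bought. This leaves a basic question. Can the performance of the exact filter of a strongly nonlinear network be approached without a cost exponential in $M$?

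Existing reductions answer other questions. Bounds for Fock truncation \cite{TN} leave the exponent $M$ in place. Projection filters \cite{vHM} depend on a good choice of a family of states, and exact finite-dimensional filters are exceptional among polynomial bosonic models \cite{Emerson}. Product approximations have been justified in the mean-field limit \cite{Kolokoltsov,Guo}, where each individual coupling vanishes. For classical lattices, Rebeschini and van Handel \cite{RvH1} proved dimension-free bounds for block particle filters under a weak-interaction condition, which ensures decay of correlations. Such a condition is restrictive for quantum devices. Their coherent couplings often exceed the damping, and weakly monitored states are expected to be extensively entangled \cite{SRN}.

Our starting point is the robust EKF of \cite[Section 3.4]{EWP}, in which artificial noise is added to the Riccati equation to dominate the terms that linearization discards. We apply this idea to the SME of a block of sites. The discarded terms are now the couplings that leave the block, and the artificial noise acts near its boundary. We make no attempt to show that errors decay. Instead we bound the relative entropy between the true law of the record and the law that the filter assumes. By an identity of Tsang \cite{Tsang}, this controls the accumulated excess error.

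The difficulty is specifically quantum. There is no hidden sample path to which a change of measure could be applied, and a Hamiltonian coupling entangles the block coherently with its exterior. The main step is an operator inequality (Lemma \ref{lem:reg}). It says that, for every record, the state of the filter dominates a fixed multiple of the same state with the sites of a cut coupling erased. Each cut coupling then produces relative entropy at a bounded rate, whatever happens in the rest of the network.

The results are as follows. They concern networks with bounded local terms and single-site detectors, except that the last allows unbounded modes.
\begin{enumerate}
\item For a block $B$ with $b$ cut couplings, the total excess error of the monitored observables over a time $\tau$ is $O(|B|+b\tau)$ (Theorem \ref{thm:area}).
\item On $\mathbb Z^d$, blocks of side $\ell$ give average excess error $O(1/\ell)$ for all $M$ and all $T\ge\ell$. For coefficients constant on unit intervals, error $\epsilon$ costs $MT\exp(O(\epsilon^{-d}))$ (Theorem \ref{thm:cost}).
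\item The rate $1/\ell$ is optimal among all estimators of range $O(\ell)$. Under a cryptographic hypothesis, the power $\epsilon^{-d}$ is optimal among all digital filters (Theorem \ref{thm:lower}).
\item Heterodyne detection of every site, however weak, allows few-site conditional states to be approximated in averaged trace norm by computations on single blocks (Theorem \ref{thm:words} and Corollary \ref{cor:states}).
\item For damped Kerr lattices below the parametric threshold, with exponential initial moments, the error bounds hold up to logarithms, uniformly in the Fock cutoff (Theorem \ref{thm:kerr}).
\end{enumerate}
We know of no earlier approximation of the quantum filter of an interacting lattice that has arbitrary accuracy and linear cost without an assumption on the dynamics beyond locality and boundedness.

Several ingredients have precedents. Tsang's identity extends classical formulas \cite{Duncan,Weissman,AW}, and he combined it with data processing to treat a wrong initial state. Relative entropy was used for factored classical filters in \cite{BK} and for prediction from a short memory in \cite{SKLV}. The ordering of observations in Section \ref{sec:words} is modelled on the entropy method for filter stability in \cite{RvH2}. Decoders that deliberately add ignorance appear in \cite{SVPG}, and our entropy bound is similar in spirit to the area law for entanglement rates \cite{AMV}.

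Section 2 defines the networks and collects standard facts. Section 3 contains the filter and its analysis. Section 4 treats Kerr lattices, and Section 5 concludes.

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\|\cdot\|_\diamond$ for the diamond norm. The adjoint of a superoperator $\cK$ is $\cK^*$, and CP means completely positive. For a set $A$ of sites of total dimension $\dim A$, the \emph{reset} of $A$ is
\[
\cR_AZ=\frac{1_A}{\dim A}\otimes\Tr_AZ .
\]
Resets are commuting idempotent channels. For $Z,Y\ge0$ we put $F(Z,Y)=\Tr Z(\log Z-\log Y)$, and $D$ denotes the relative entropy of probability measures. The constant $C$ may change from line to line. It never depends on $M$, on the time horizon, on the block or, except through stated moment bounds, on the initial state.

\section{Preliminary}

\begin{definition}
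A \emph{network} consists of a finite set $\Lambda$ of $M$ finite-dimensional sites and a finite list of \emph{terms}. A term $\gamma$ has a fixed support $S_\gamma\subset\Lambda$ and a generator acting on $S_\gamma$,
\[
\cK_\gamma Z=-i[H,Z]+\sum_i\Big(J_iZJ_i^\dagger-\tfrac12\{J_i^\dagger J_i,Z\}\Big),
\]
with coefficients that are deterministic, bounded and piecewise continuous in time. A term is either a \emph{coupling}, which is unobserved, or a \emph{detector}. A detector $\alpha$ acts on one site, has $H=0$ and a single operator $J=L_\alpha$, and produces a homodyne or counting record $y_\alpha$.
\end{definition}

On-site Hamiltonians and losses count as couplings. An inefficient detector is a detector together with an unobserved loss.

\begin{assumption}
Fix integers $k,q\ge2$.
\begin{enumerate}[label={\bf A\Roman*}]
\item\label{A1} Each term acts on at most $k$ sites, and each site is acted on by at most $k$ terms.
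\item\label{A2} On a specified set of sites, each site has dimension at most $q$, and each term supported in that set satisfies $\|H\|+\sum_i\|J_i\|^2\le1$.
\end{enumerate}
\end{assumption}

The norm bound fixes the unit of time and is not a smallness condition. It implies $\|\cK_\gamma\|_\diamond\le2$ and $\|\cK_\gamma1\|\le2$.

Let $\mathbb Q$ be the law under which the records are independent standard Wiener or unit-rate Poisson processes, and let $\sY_t$ be their filtration. Put
\[
\begin{array}{llll}
\cC_\alpha Z=L_\alpha Z+ZL_\alpha^\dagger, & \cB_\alpha=\cC_\alpha, & dw_\alpha=dy_\alpha & \text{(homodyne)},\\[2pt]
\cC_\alpha Z=L_\alpha ZL_\alpha^\dagger, & \cB_\alpha=\cC_\alpha-\id, & dw_\alpha=dy_\alpha-dt & \text{(counting)}.
\end{array}
\]
The linear form of the SME \cite{BH,BvHJ} is
\begin{equation}\label{eq:sme}
d\varrho_t=\cL\varrho_t\,dt+\sum_\alpha\cB_\alpha\varrho_{t-}\,dw_\alpha,\qquad \cL=\sum_\gamma\cK_\gamma ,
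\end{equation}
where $\varrho_0$ is an arbitrary density operator. The physical law $\PP$, with expectation $\E$, has density $\Tr\varrho_t$ with respect to $\mathbb Q$ on $\sY_t$. The exact filter is $\pi_t(X)=\Tr[\varrho_tX]/\Tr\varrho_t$.

The observable monitored by $\alpha$ is $X_\alpha=\cC_\alpha^*1$, that is, $L_\alpha+L_\alpha^\dagger$ or $L_\alpha^\dagger L_\alpha$. By orthogonality, the mean-square error of a $\sY_t$-measurable estimate $\hat X$ of $X$ exceeds the optimal one by $\E(\pi_t(X)-\hat X)^2$. We call
\begin{equation}\label{eq:avg}
\mathsf e=\frac1{MT}\sum_\alpha\int_0^T\E\big(\pi_t(X_\alpha)-\hat X_{\alpha,t}\big)^2dt
\end{equation}
the \emph{average excess error}.

We use four standard facts.
\begin{enumerate}[label={\bf F\arabic*}]
\item\label{F1} The propagator $\Phi_{s,t}$ of \eqref{eq:sme} is CP and is $\mathbb Q$-independent of $\sY_s$, and $\EQ\Phi_{s,t}$ is trace preserving \cite{BH}. Averaging over some of the records deletes the corresponding noise terms. For random Hermiticity-preserving maps set
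\[
\tn{\mathcal M}=\sup\{\EQ\|\mathcal MZ\|_1: Z=Z^\dagger,\ \|Z\|_1\le1\}.
\]
This norm is submultiplicative for independent factors, and $\tn{\Phi_{s,t}}\le1$.
\item\label{F2} Adding a superoperator $\cE$ to the drift gives the propagator $\tilde\Phi_{s,t}=\Phi_{s,t}+\int_s^t\Phi_{u,t}\cE\tilde\Phi_{s,u}\,du$. If $\cE$ is CP, iteration shows that $\tilde\Phi-\Phi$ is CP.
\item\label{F3} If $\Phi$ is a random CP map with trace-preserving mean, then $\EQ F(\Phi Z,\Phi Y)\le F(Z,Y)$. This is monotonicity of relative entropy \cite{Uhlmann} for the channel whose output includes the record. Moreover $F(Z,Y)$ is nonincreasing in $Y$ and is at least $\Tr Z\log(\Tr Z/\Tr Y)$.
\item\label{F4} Let $\PP$ and $\hat\PP$ be the laws on $\sY_{s+\tau}$ given by two equations of the form \eqref{eq:sme}, and suppose they agree on $\sY_s$. Let $m_\alpha,\hat m_\alpha$ be the drifts or intensities of $y_\alpha$ under them. Then
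\[
D(\PP\|\hat\PP)=\sum_\alpha\E\int_s^{s+\tau}\phi_\alpha(m_\alpha,\hat m_\alpha)\,dt ,
\]
where $\phi_\alpha=\frac12(m-\hat m)^2$ for homodyne detection and $\phi_\alpha=m\log(m/\hat m)-m+\hat m$ for counting. These are Theorems 1 and 2 of \cite{Tsang}; with several detectors, Girsanov's formula makes the log-likelihood ratios add. Each $\phi_\alpha$ is nonnegative, and in the counting case $\phi_\alpha\ge\frac12(m-\hat m)^2$ for $m,\hat m\in[0,1]$.
\end{enumerate}

\begin{lemma}\label{lem:choi}
If $\cE$ preserves Hermiticity and acts on the sites $U$, then the two maps $(\dim U)^2\|\cE\|_\diamond\cR_U\pm\cE$ are CP. In particular, $Z\le(\dim U)^2\cR_UZ$ for $Z\ge0$.
\end{lemma}
\begin{proof}
The normalized Choi operator of $\cR_U$ is $(\dim U)^{-2}1$. That of $\cE$ is Hermitian with norm at most $\|\cE\|_\diamond$. For the last claim take $\cE=\id$.
\end{proof}

\section{Main Statement}

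\subsection{The robust block filter and its area law}

Fix a block $B\subset\Lambda$ and a time window $[s,s+\tau]$. A term is \emph{cut} if its support meets both $B$ and $B^c$. Let $b$ be the number of cut terms and $\Gamma$ the union of their supports. The cut terms and the detectors located in $\Gamma$ are \emph{dropped}; all other terms are \emph{kept}. Under \ref{A1} we have $b\le k|B|$ and $|\Gamma|\le kb$, and at most $(1+k^2)b$ terms are dropped.

For a cut term $\beta$, let $U_\beta$ be the union of the supports of all terms that meet $S_\beta$. Thus $|U_\beta|\le k^3$. Put $B^+=B\cup\bigcup_\beta U_\beta$. In this subsection we assume \ref{A1}, and we assume \ref{A2} on $B^+$ only. Constants depend only on $k$.

\begin{definition}
The \emph{robust block filter} with noise rate $\mu\ge1$ is the operator $\sigma_t$ on $B$ that solves
\begin{align}
d\sigma_t&=\cL^B\sigma_t\,dt+\sum_{\alpha\text{ kept, in }B}\cB_\alpha\sigma_{t-}\,dw_\alpha,\qquad \sigma_s=\frac{1}{\dim B},\label{eq:block}\\
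\cL^B&=\sum_{\gamma\text{ kept, in }B}\cK_\gamma+\mu\sum_{\beta\text{ cut}}(\cR_{U_\beta\cap B}-\id).\notag
\end{align}
Its estimates are $\hat\pi_t(X)=\Tr[\sigma_tX]/\Tr\sigma_t$, or $0$ if $\Tr\sigma_t=0$.
\end{definition}

The filter uses neither the initial state nor any record from outside the block and the window. For the analysis only, let $\sigma'_t$ solve the same equation with $B^c$ in place of $B$, started from $\sigma'_s=\cR_{\Gamma\setminus B}\Tr_B\varrho_s$. Set
\[
\varsigma_t=\sigma_t\otimes\sigma'_t,\qquad \hat\PP=(\Tr\varsigma_{s+\tau})\,\mathbb Q .
\]
Then $\varsigma_s=\cR_{B\cup\Gamma}\varrho_s$, and $\varsigma$ solves the SME made of all kept terms and $2b$ resets. Under $\hat\PP$, the increments of the records in $B$ after time $s$ are independent of $\sY_s$ and of the records in $B^c$.

The first lemma shows that the artificial noise keeps the filter uncertain at the boundary, whatever record it is given. Put
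\[
c=\big(8k^2q^{2k^3}\big)^{-1}.
\]

\begin{lemma}\label{lem:reg}
Almost surely, $\varsigma_t\ge c^2\,\cR_{S_\beta}\varsigma_t$ for every cut term $\beta$ and every $t\in[s,s+\tau]$.
\end{lemma}
\begin{proof}
Let $A=S_\beta\cap B$ and $U=U_\beta\cap B$. Put $\omega_t=(\id-c\cR_A)\sigma_t$, so that $\sigma_t=(\id+c'\cR_A)\omega_t$ with $c'=c/(1-c)$.

Let $\cK$ be the sum of the kept terms that meet $A$. It acts on $U$, and $\|\cK\|_\diamond\le2k^2$. It contains no detector, since the detectors in $A$ are dropped. Every other superoperator in \eqref{eq:block} commutes with $\cR_A$. Hence $\omega$ solves \eqref{eq:block} with $\cL^B$ replaced by $\cL^B+\cE$, where
\[
\cE=(\id-c\cR_A)\,\cK\,(\id+c'\cR_A)-\cK,\qquad \|\cE\|_\diamond\le4c\|\cK\|_\diamond\le q^{-2k^3}.
\]
By Lemma \ref{lem:choi}, $\cE+\mu\cR_U$ is CP. Now write
\[
\cL^B+\cE=\big[\cL^B-\mu(\cR_U-\id)\big]-\mu\,\id+(\cE+\mu\cR_U).
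\]
The bracket, together with the noise terms, defines an SME. By \ref{F1} and \ref{F2}, the propagator of $\omega$ is therefore CP. Since $\omega_s=(1-c)\sigma_s\ge0$, we obtain $\sigma_t\ge c\cR_A\sigma_t$.

The same argument applies to $\sigma'$ and $S_\beta\setminus B$, because $\sigma'_s$ is invariant under the reset of that set. The tensor product of the two inequalities is the claim.
\end{proof}

The second lemma bounds the entropy produced by one dropped term.

\begin{lemma}\label{lem:step}
Let $\gamma$ be a dropped term and $\beta$ a cut term with $S_\gamma\subset S_\beta$. Let $\Phi$ be the propagator of $\gamma$ alone over an interval of length $h$. If $Z,Y\ge0$ are deterministic and $Y\ge c^2\cR_{S_\beta}Y$, then
\[
\EQ F(\Phi Z,Y)\le F(Z,Y)+\big(Ch\log q+O(h^2)\big)\Tr Z .
\]
The $O(h^2)$ term may depend on the network, but not on $Z$ or $Y$.
\end{lemma}
\begin{proof}
The hypothesis also holds for $Y+\varepsilon1$, so by monotone convergence we may take $Y$ invertible. Lemma \ref{lem:choi} gives $Y\le q^{2k}\cR_{S_\beta}Y$. Since the logarithm is operator monotone,
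\[
\|\log Y-\log\cR_{S_\beta}Y\|\le2\log(1/c)\le C\log q .
\]
The channel $\mathcal T=\EQ\Phi$ acts on $S_\beta$, and $\|\mathcal T-\id\|_\diamond\le2h$. The operator $\log\cR_{S_\beta}Y$ acts trivially on $S_\beta$, so $\mathcal T^*$ fixes it. Thus
\begin{equation}\label{eq:cross}
\big|\Tr[(\mathcal TZ-Z)\log Y]\big|\le Ch\log q\,\Tr Z .
\end{equation}
Next apply \ref{F3} to the pair $(Z,1)$ and use $\log x\le x-1$. This gives
\[
\EQ\Tr[\Phi Z\log\Phi Z]-\Tr[Z\log Z]\le\EQ\Tr[(\Phi Z)(\Phi1)]-\Tr Z .
\]
By It\^o's formula, the right side equals the time integral of $\Tr[Z\,\cK_\gamma1]+\Tr[(\cB_\gamma Z)(\cB_\gamma1)]$, up to $O(h^2)\Tr Z$. Here $\cB_\gamma=0$ for a coupling. The integrand is at most $6\Tr Z$. Adding \eqref{eq:cross} completes the proof.
\end{proof}

Define the weighted surface area of the space-time block by
\[
\cA=|B|\log q+(\mu+\log q)\,b\,\tau .
\]

\begin{proposition}\label{prp:entropy}
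On $\sY_{s+\tau}$ we have $D(\PP\|\hat\PP)\le C\cA$.
\end{proposition}
\begin{proof}
We split the evolution of $\varrho$ and leave that of $\varsigma$ exact. Divide the window into steps of length $h$. On a step $[t,t+h]$, let $\Phi^0$ be the propagator of the kept terms, and let $\Phi^1,\dots,\Phi^p$ be those of the individual dropped terms. These factors are independent. Define
\[
\varrho^h_s=\varrho_s,\qquad \varrho^h_{t+h}=\Phi^p\cdots\Phi^1\Phi^0\varrho^h_t ,
\]
so that $\EQ\Tr\varrho^h_t=1$. The product differs from the exact one-step propagator by $O(h)$ in $L^2(\mathbb Q)$, and their means differ by $O(h^2)$. Hence $\varrho^h_{s+\tau}\to\varrho_{s+\tau}$ in $L^2(\mathbb Q)$ as $h\to0$.

The drift of $\varsigma$ is that of the kept terms, minus $2\mu b\,\id$, plus a CP map. By \ref{F2}, $\varsigma_{t+h}\ge e^{-2\mu bh}\Phi^0\varsigma_t$. Therefore \ref{F3}, applied conditionally on $\sY_t$, yields
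\[
\EQ F(\Phi^0\varrho^h_t,\varsigma_{t+h})\le\EQ F(\varrho^h_t,\varsigma_t)+2\mu bh .
\]
The operator $\varsigma_{t+h}$ is independent of $\Phi^1,\dots,\Phi^p$. By Lemma \ref{lem:reg}, we may apply Lemma \ref{lem:step} conditionally to each of these factors in turn, with $Y=\varsigma_{t+h}$. Since $p\le(1+k^2)b$,
\[
\EQ F(\varrho^h_{t+h},\varsigma_{t+h})\le\EQ F(\varrho^h_t,\varsigma_t)+C(\mu+\log q)bh+O(h^2).
\]
At the initial time, Lemma \ref{lem:choi} gives $\EQ F(\varrho_s,\varsigma_s)\le2|B\cup\Gamma|\log q\le C|B|\log q$. Summing over the steps, we find $\EQ F(\varrho^h_{s+\tau},\varsigma_{s+\tau})\le C\cA+O(h)$.

Put $x=\Tr\varrho^h_{s+\tau}$ and $y=\Tr\varsigma_{s+\tau}$. Both have mean one, so by \ref{F3}
\[
\EQ[x\log(x/y)-x+y]\le C\cA+O(h).
\]
The integrand is nonnegative and lower semicontinuous. Fatou's lemma along an almost surely convergent subsequence gives the result.
\end{proof}

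\begin{theorem}[Area law]\label{thm:area}
Assume \ref{A1}, and assume \ref{A2} on $B^+$. For every initial state, $s\ge0$, $\tau>0$ and $\mu\ge1$, the robust block filter satisfies
\[
\sum_{\alpha\text{ in }B}\E\int_s^{s+\tau}\big(\pi_t(X_\alpha)-\hat\pi_t(X_\alpha)\big)^2dt\le C\big(|B|\log q+(\mu+\log q)\,b\,\tau\big),
\]
where $C$ depends only on $k$.
\end{theorem}
\begin{proof}
For a kept detector in $B$, the drift or intensity of $y_\alpha$ is $\pi_{t-}(X_\alpha)$ under $\PP$ and $\hat\pi_{t-}(X_\alpha)$ under $\hat\PP$. All summands in \ref{F4} are nonnegative, so these detectors contribute at most $2D(\PP\|\hat\PP)\le C\cA$. Each of the at most $k^2b$ dropped detectors contributes at most $16\tau$.
\end{proof}

\begin{remark}\label{rem:start}
Of the history before time $s$, the proofs use only that $\varrho_s$ is positive, $\sY_s$-measurable and has $\EQ\Tr\varrho_s=1$. The restart is also optional. With $s=0$ and $\tau\to\infty$, the long-run excess error per unit time is at most $C(\mu+\log q)b$.
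\end{remark}

\subsection{Computational complexity}

A \emph{lattice network} has $\Lambda\subset\mathbb Z^d$, satisfies \ref{A1} and \ref{A2} on all of $\Lambda$, and has supports of diameter at most $k$. A \emph{digital filter} is a Boolean circuit, possibly randomized, that reads finitely many rounded increments of individual records and outputs causal, piecewise constant estimates. Its size counts inputs, gates and outputs.

\begin{theorem}\label{thm:cost}
Consider a lattice network with an arbitrary initial state.
\begin{enumerate}[label=(\roman*)]
\item For every integer $\ell\ge1$ there is a tiling by cubes of side $\ell$ for which the robust block filters, with $\mu=1$ and restarted at the multiples of $\ell$, have
\[
\mathsf e\le C\,\frac{\log q}{\ell}\qquad\text{for all }T\ge\ell .
\]
Here $C=C(d,k)$.
\item Suppose the coefficients are constant on each interval $[n,n+1)$. For $0<\epsilon<1$ and $T\ge C/\epsilon$ there is a recursive digital filter with $\mathsf e\le\epsilon$ and size at most $MT\exp(C\epsilon^{-d})$. Here $C=C(d,k,q)$.
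\end{enumerate}
\end{theorem}
\begin{proof}
(i) A uniformly random translate of the tiling cuts a given term with probability at most $dk/\ell$. There are at most $kM$ terms, and each meets at most $k$ blocks. Some translate therefore has $\sum_Bb(B)\le dk^3M/\ell$. Sum Theorem \ref{thm:area} over the blocks and over at most $2T/\ell$ windows.

(ii) Take $\mu=1/c$. The argument for (i) gives $\mathsf e\le C/\ell$, and it remains to discretize \eqref{eq:block}. The numerical error is easy to bound under $\mathbb Q$, so we first compare $\PP$ with $\mathbb Q$.

Let $\tilde\varrho_t$ be the $\mathbb Q$-conditional expectation of $\varrho_t$ given the increments on $[s,t]$ of the kept records in $B$. Put $\varrho^B_t=\Tr_{B^c}\tilde\varrho_t$. Assign each dropped detector to one cut term whose support contains it. The sum $\cK$ of a cut term $\beta$ and its assigned detectors has $\|\cK\|_\diamond\le4k^2$. Lemma \ref{lem:choi} then gives
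\[
\Tr_{B^c}\cK\tilde\varrho_t\le\mu\Tr_{B^c}\cR_{U_\beta}\tilde\varrho_t=\mu\,\cR_{U_\beta\cap B}\,\varrho^B_t .
\]
So $\varrho^B$ solves \eqref{eq:block} with drift $(\cL^B+\mu b)\varrho^B_t$ minus a positive operator. Also $\varrho^B_s\le q^{|B|}\sigma_s$. The propagator is positive, and $b\le C\ell^{d-1}$. Hence
\begin{equation}\label{eq:dom}
\Tr\varrho^B_t\le q^{|B|}e^{\mu b\ell}\Tr\sigma_t\le e^{C\ell^d}\Tr\sigma_t .
\end{equation}
The left side is the $\PP$-density of the data that the block filter reads.

Let $\sigma^h$ be the Euler approximation of \eqref{eq:block}, held constant between grid points, with a step $h$ dividing $1/|B|$. In the Hilbert--Schmidt norm, $\|\cL^B\|+\sum_\alpha\|\cB_\alpha\|^2\le C|B|$. On an interval of length at most $1/|B|$, the It\^o isometry and Gronwall's inequality therefore bound the root-mean-square error by $C(|B|h)^{1/2}$ times the norm of the initial datum. Thus the exact and Euler propagators on such an interval differ by at most $\eta=C(q^{|B|}|B|h)^{1/2}$ in $\tn{\cdot}$. By \ref{F1},
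\[
\EQ\|\sigma_t-\sigma^h_t\|_1\le(1+\eta)^{|B|\ell}-1
\]
throughout the window.

Let $\hat\pi^h_t(X_\alpha)$ be the ratio $\Tr[\sigma^h_tX_\alpha]/\Tr\sigma_t^h$ clipped to $[-2,2]$, with $0$ in place of an undefined ratio. Treating separately the cases in which $\|\sigma_t-\sigma^h_t\|_1$ is above and below $\frac12\Tr\sigma_t$, we get
\[
\Tr\sigma_t\,|\hat\pi_t(X_\alpha)-\hat\pi^h_t(X_\alpha)|\le8\|\sigma_t-\sigma^h_t\|_1 .
\]
With \eqref{eq:dom}, a step of order $e^{-C'\ell^d}$ gives $\E(\hat\pi_t(X_\alpha)-\hat\pi^h_t(X_\alpha))^2\le1/\ell$.

Outside an event of $\PP$-probability $O(|B|\ell h)$, every increment in the window has modulus at most one. Each of the $\ell/h$ Euler matrices then has norm at most $C|B|$. So $e^{C\ell^d}$ binary digits make the rounding error negligible in the same estimate. There are at most $M$ blocks, and each uses $e^{C\ell^d}$ gates per unit time. Choose $\ell=\lceil C/\epsilon\rceil$.
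\end{proof}

\subsection{Optimality}

The first lower bound below is unconditional. The second uses the following unproved hypothesis, of the type studied in \cite{Applebaum}.

\begin{assumption}\label{asm:prg}
There are constants $k_0,c_0>0$ and, for all large $n$, maps $G_n:\{0,1\}^n\to\{0,1\}^{2n}$ with two properties. Each output depends on at most $k_0$ inputs, and each input affects at most $k_0$ outputs. No circuit of size $2^{c_0n}$ distinguishes the image of a uniform seed from a uniform string with advantage above $1/n$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Fix $d$. There is $c_1>0$ such that the following holds for all large $\ell$ and every cube $\Lambda$ whose side is a multiple of $\ell$. Each network below is a lattice network of qubits with $k=2d+2$ and coefficients constant on unit intervals. It is periodic in time with period $O(\ell)$, and $T$ is any multiple of the period.
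\begin{enumerate}[label=(\roman*)]
\item There is a network on $\Lambda$ for which $\mathsf e\ge c_1/\ell$ for every causal estimator whose estimate of each $X_\alpha$ uses only records within distance $\ell/4$ of $\alpha$.
\item Under Assumption \ref{asm:prg}, there is a network on $\Lambda$ for which $\mathsf e\ge c_1/\ell$ for every digital filter of size at most $2^{c_1\ell^d}$.
\end{enumerate}
\end{theorem}

Taking $M=\ell^d$ and $T$ a large constant multiple of the period, (ii) excludes any bound of the form $\mathrm{poly}(M,T)\exp(o(\epsilon^{-d}))$ in Theorem \ref{thm:cost}(ii).

\begin{proof}
Tile $\Lambda$ by uncoupled cubes of side $\ell$, and start all qubits in $|0\rangle$. In each cube let $n=\lfloor\ell^d/3\rfloor$. In lexicographic order, designate $n$ output qubits, then $n$ seed qubits, then $n$ more output qubits. Take $G(x)=(x,x)$ for (i) and $G=G_n$ for (ii). In case (i), the two copies of a bit are more than $\ell/4$ apart. A period has three stages.

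First, for a time $\ell$, unobserved baths replace each qubit at rate $1/2$. Seed qubits are replaced by the maximally mixed state and all others by $|0\rangle$. Except with probability $\ell^de^{-\ell/2}$, every qubit of the cube is replaced. In that case we call the period \emph{ideal}. The seed $x$ is then uniform and independent of the past.

Second, $G(x)$ is written into the output qubits. Each output needs a gate on boundedly many qubits, and each such gate overlaps boundedly many others. The computation is therefore a product of boundedly many layers of disjoint two-qubit gates \cite{Barenco}. Any permutation of the cube can be carried out by $(2d-1)\ell$ layers of nearest-neighbour swaps \cite{ACG}, and each two-qubit gate is generated in time $4$ by a Hamiltonian of norm at most one. This stage takes time $O(\ell)$.

Third, homodyne detectors with $L$ equal to half the Pauli $z$ operator act on the outputs for a time $t_0$. The state is diagonal, so the records are $dy_i=z_i\,dt+dW_i$, where $z_i=\pm1$ are the output bits and the $W_i$ are independent Wiener processes.

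For such records, Duncan's theorem \cite{Duncan} states that the optimal value of
\[
V=\sum_i\int_0^{t_0}\E(z_i-\hat z_{i,t})^2dt
\]
over causal estimates is twice the mutual information between $z$ and $y$. Fix an integer $t_0$ for which one uniform sign and its record have mutual information at least $\frac34\log2$. In an ideal period $z$ has entropy at most $n\log2$, so the optimal value is at most $2n\log2$. If instead the $2n$ signs were independent and uniform, every causal estimator would have $V\ge3n\log2$. We may clip all estimates to $[-1,1]$.

In case (i), the data available for estimating $z_i$ depend on $z_i$ only through $y_i$, and the rest are independent of $(z_i,y_i)$. Hence $V\ge3n\log2$ in an ideal period.

In case (ii), suppose a digital filter of size $S$ has $V<(3\log2-0.1)n$ in some cube and ideal period. We construct a test of a string $z$. Sample the noises $W_i$, the earlier records, the records of the other cubes and the random bits of the filter. Sample also a uniform pair $(i,t)$ and a uniform $u\in[0,4]$. Run the filter up to time $t$ on the resulting data, and accept if $(z_i-\hat z_{i,t})^2>u$.

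The acceptance probability is $V/(8nt_0)$, so this test distinguishes $G_n(x)$ from a uniform string with advantage at least $1/(80t_0)$. By averaging, all the sampled quantities can be fixed without reducing the advantage. Each input bit of the filter is then a function of at most one bit of $z$, and the test is a circuit of size $O(S)$. For small $c_1$ this contradicts Assumption \ref{asm:prg}.

Nonideal periods change the upper and lower bounds on $V$ by $o(n)$. In both cases the excess error is therefore at least $n(\log2-0.1)-o(n)\ge n/2$ per cube and period. Dividing by the space-time volume $O(\ell^{d+1})$ proves the theorem.
\end{proof}

\subsection{Observables that are not monitored directly}\label{sec:words}

We now estimate observables that appear only in short-time correlations of the records. Consider the setting of Theorem \ref{thm:area}, and let $A_1,\dots,A_m$ be disjoint subsets of $B$. For each $i$, choose homodyne detectors $\alpha_{i,1},\dots,\alpha_{i,r}$ in $A_i$ whose operators do not depend on time. Repetitions are allowed. Define the \emph{word of length $r$}
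\[
X_i=\cC^*_{\alpha_{i,1}}\cdots\cC^*_{\alpha_{i,r}}1 .
\]
It is Hermitian, acts on at most $r$ sites and has norm at most $2^r$.

\begin{theorem}\label{thm:words}
Let $\tau\ge1$ and $0<\delta\le1$, with $\tau/\delta$ an integer. There are causal estimates $\hat X_{i,t}\in[-2^r,2^r]$, obtained from the records in $B$ after time $s$ by solving linear equations of the size of \eqref{eq:block}, such that
\[
\sum_{i=1}^m\E\int_s^{s+\tau}\big(\pi_t(X_i)-\hat X_{i,t}\big)^2dt\le C\big(m\tau\delta+\delta^{1-r}\cA\big),\qquad C=C(k,r).
\]
\end{theorem}
\begin{proof}
Put $t_n=s+n\delta$ and $h=\delta/r$. Let $\Delta_ly$ be the increment of $y$ on the $l$th subinterval of length $h$ of $[t_n,t_{n+1}]$. Define
\[
\xi_{i,n}=\prod_{l=1}^r\sqrt{e/h}\,\sin\big(\Delta_ly_{\alpha_{i,l}}/\sqrt h\big),\qquad \xi_{i,n}^2\le C\delta^{-r}.
\]
Let $\sG_{i,n}$ be generated by $\sY_{t_n}$ and by the records in $A_1\cup\dots\cup A_{i-1}$ up to time $t_{n+1}$. On $[t_{n+1},t_{n+2})$, our estimate of $X_i$ is $\hat\E[\xi_{i,n}|\sG_{i,n}]$ clipped to $[-2^r,2^r]$, where $\hat\E$ is expectation under $\hat\PP$. On $[t_0,t_1)$ it is zero.

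\emph{Step 1: the model predicts $\xi$ well.} The $\sigma$-algebras
\[
\sY_{t_n}=\sG_{1,n}\subset\dots\subset\sG_{m+1,n}\subset\sY_{t_{n+1}}
\]
form one increasing chain as $n$ varies, and $\xi_{i,n}$ is $\sG_{i+1,n}$-measurable. The chain rule for relative entropy, Pinsker's inequality and Proposition \ref{prp:entropy} give
\begin{equation}\label{eq:s1}
\sum_{i,n}\E\big(\hat\E[\xi_{i,n}|\sG_{i,n}]-\E[\xi_{i,n}|\sG_{i,n}]\big)^2\le C\delta^{-r}\cA .
\end{equation}

\emph{Step 2: $\xi$ measures $X$.} Fix $i,n$ and omit them from the notation. Let $\Psi$ be the propagator of \eqref{eq:sme} with only the noise terms from $A_1\cup\dots\cup A_{i-1}$ retained. Let $\Psi_l$ be its value over the $l$th subinterval, and write $\cC_l=\cC_{\alpha_{i,l}}$. Let $\Psi_l^\theta$ be obtained from $\Psi_l$ by adding $\sqrt{-1}\,\theta\,\cC_l$ to the drift.

Multiply the full propagator over the $l$th subinterval by $\exp(\sqrt{-1}\,\theta\Delta_ly_{\alpha_{i,l}})$ and average over the other records. By It\^o's formula the result is $e^{-\theta^2h/2}\Psi_l^\theta$. With $\theta=h^{-1/2}$, Bayes' formula now gives
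\begin{equation}\label{eq:bayes}
\E[\xi|\sG]=\frac{\Tr[\Xi_r\cdots\Xi_1\varrho_{t_n}]}{\Tr[\Psi_r\cdots\Psi_1\varrho_{t_n}]},\qquad \Xi_l=\frac{\Psi^\theta_l-\Psi_l^{-\theta}}{2\sqrt{-1}\sqrt h}.
\end{equation}
Under $\hat\PP$ the same formula holds with \eqref{eq:block} in place of \eqref{eq:sme}, with $\sigma_{t_n}$ in place of $\varrho_{t_n}$, and with $\cC_l=0$ for a dropped detector. This is how the estimate is computed.

Expand $\Xi_l$ by \ref{F2}. Only odd orders $p$ survive, and the term of order $p$ has $\tn{\cdot}$ norm at most $2^ph^{(p-1)/2}/p!$. Measuring time from the start of the subinterval,
\[
\Xi_l=\frac1h\int_0^h\Psi_{u,h}\,\cC_l\,\Psi_{0,u}\,du+O(h).
\]
Each $\cC\in\{\cC_1,\dots,\cC_r\}$ commutes with the retained noise coefficients, because the sets $A_i$ are disjoint. Also $\|[\cC,\cL]\|_\diamond\le8k$. Hence
\[
\cC\Psi_{u,h}-\Psi_{u,h}\cC=\int_u^h\Psi_{v,h}[\cC,\cL]\Psi_{u,v}\,dv=O(h).
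\]
Factors from different subintervals are independent, so \ref{F1} gives
\[
\tn{\Xi_r\cdots\Xi_1-\cC_r\cdots\cC_1\Psi_r\cdots\Psi_1}\le C\delta .
\]
Replacing the first product by the second turns the ratio in \eqref{eq:bayes} into $u_{i,n}=\E[\pi_{t_{n+1}}(X_i)|\sG_{i,n}]$. The denominator is the $\PP$-density on $\sG$. Therefore
\begin{equation}\label{eq:s2}
\E\big|\E[\xi_{i,n}|\sG_{i,n}]-u_{i,n}\big|\le C\delta .
\end{equation}
Since $|u_{i,n}|\le2^r$, clipping turns \eqref{eq:s2} into a mean-square bound $C\delta$.

\emph{Step 3: the delay costs little.} Write $\pi_t=\pi_t(X_i)$. By the filter equation, $\pi_t$ is the sum of a $\PP$-martingale $\mathsf m_t$ and the drift $\int\pi_u(\cL^*X_i)\,du$, and $\|\cL^*X_i\|\le C$. It\^o's formula for the bounded process $\pi_t^2$ gives $\E(\mathsf m_{s+\tau}-\mathsf m_s)^2\le C\tau$. Martingale increments are orthogonal, so
\[
\sum_n\sup_{t_n\le t\le t_{n+1}}\E(\pi_t-\pi_{t_n})^2\le C\tau .
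\]
Finally, $\sY_{t_n}\subset\sG_{i,n}$ implies $\E(\pi_{t_{n+1}}-u_{i,n})^2\le\E(\pi_{t_{n+1}}-\pi_{t_n})^2$. Each estimate is held for a time $\delta$. Step 1 thus contributes $C\delta^{1-r}\cA$ to the total error. Steps 2 and 3 and the first interval contribute $Cm\tau\delta$.
\end{proof}

\begin{corollary}\label{cor:states}
Consider a lattice network of $q$-level oscillators with truncated annihilation operators $a_j$. Suppose each site is under heterodyne detection, that is, it carries two homodyne detectors with operators $\sqrt\eta\,a_j$ and $i\sqrt\eta\,a_j$, for a fixed $\eta>0$. Take any family of disjoint sets $A$, each with at most $\nu$ sites and diameter at most $k$. Let $\rho^A_t$ be the reduced conditional state of $A$. Then computations on blocks of side $\ell$ give causal estimates $\hat\rho^A_t$ such that, for $T\ge\ell$,
\[
\frac1{MT}\sum_A\int_0^T\E\|\rho^A_t-\hat\rho^A_t\|_1^2\,dt\le C\ell^{-1/(2\nu(q-1))},\qquad C=C(d,k,q,\nu,\eta).
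\]
\end{corollary}
\begin{proof}
Complex linear combinations of the two maps $\cC^*$ at site $j$ give $X\mapsto a_j^\dagger X$ and $X\mapsto Xa_j$. So the words of length $r$ span the normally ordered monomials of degree $r$. The operators $a^{\dagger u}a^v$ with $0\le u,v<q$ form a basis of the $q\times q$ matrices. Hence the identity and the words of length at most $2\nu(q-1)$ span all operators on $A$.

Choose the tiling as in Theorem \ref{thm:cost}(i), counting the sets $A$ among the supports. At most $CM/\ell$ of these sets are cut, and we estimate their states arbitrarily. For each of the boundedly many words, apply Theorem \ref{thm:words} with $\mu=1$, $\tau=\ell$ and $\delta=1/\lceil\ell^{1/r}\rceil$. The average error is at most $C\ell^{-1/r}$. Recover $\hat\rho^A_t$ by linear inversion and replace it by a nearest density operator.
\end{proof}

\section{Application Example}

We return to the cavity systems of \cite{EWP}, now placed on a lattice. Let $\Lambda\subset\mathbb Z^d$ be finite and $n_j=a_j^\dagger a_j$. With the second sum over nearest neighbours, take
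\[
H_t=\sum_j\Big[\omega_jn_j+\chi_ja_j^{\dagger2}a_j^2+\big(f_{j,t}a_j^\dagger+\zeta_ja_j^{\dagger2}+\text{h.c.}\big)\Big]+\sum_{j\sim l}\big(J_{jl}a_j^\dagger a_l+\text{h.c.}\big).
\]
Each cavity has output channels whose operators are constant multiples of $a_j$. Each channel is homodyned, counted or unobserved. Let $\kappa_j$ be the total damping rate, which is the sum of the squared moduli of these multiples. A beam splitter feeding a homodyne detector and a photon counter is included.

The true system is truncated at $N_s$ levels per cavity. The value $N_s=\infty$ denotes the limit of the truncated filters, whose existence is shown below.

\begin{assumption}\label{asm:kerr}
All coefficients, and the number of channels per cavity, are bounded by $g$. There are $\kappa,\lambda_0,K>0$ such that $\kappa_j-4|\zeta_j|\ge\kappa$ and $\Tr[\varrho_0e^{\lambda_0n_j}]\le K$ for all $j$.
\end{assumption}

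The condition on $\zeta_j$ keeps each cavity below its parametric threshold. The Kerr constants, drives and hopping amplitudes need not be small compared with the damping. In this section constants depend only on $d,g,\kappa,\lambda_0,K$, unless stated otherwise.

\begin{lemma}\label{lem:mom}
There is $\lambda>0$ such that the unconditional state $\bar\rho_t=\EQ\varrho_t$ satisfies $\Tr[\bar\rho_te^{\lambda n_j}]\le C$ for all $j$, all $t$ and all finite $N_s$.
\end{lemma}
\begin{proof}
Fix $j_0$, and let $0<\theta,\lambda\le1$. Put $v_j=\lambda e^{-\theta|j-j_0|}$, $N=\sum_jv_jn_j$ and $W=e^N$.

A monomial $h$ of $H_t$ that raises $N$ by $v$ satisfies $W^{1/2}hW^{-1/2}=e^{v/2}h$. It therefore contributes $-2i\sinh(v/2)h$ to $W^{-1/2}(\cL^*W)W^{-1/2}$. The detuning and Kerr terms have $v=0$. For hopping, $|v|\le C\theta\min(v_j,v_l)$. The damping contributes $-\kappa_j(1-e^{-v_j})n_j$.

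For $|z|=1$, the truncated operators satisfy
\[
za_j^\dagger a_l+\text{h.c.}\le n_j+n_l,\qquad za_j^\dagger+\text{h.c.}\le\theta n_j+\theta^{-1},\qquad za_j^{\dagger2}+\text{h.c.}\le2n_j+1 .
\]
Consequently
\[
W^{-1/2}(\cL^*W)W^{-1/2}\le\sum_jv_j\big[-(\kappa-C\theta-C\lambda)n_j+C/\theta\big].
\]
Choose $\theta$ and then $\lambda$ so small that $C\theta+C\lambda\le\kappa/2$ and $\sum_{j\in\mathbb Z^d}v_j\le\lambda_0$. Then $\cL^*W\le W(C-\kappa N/2)\le C'-W$. Convexity of the exponential gives $\Tr[\varrho_0W]\le K$. Hence $\Tr[\bar\rho_tW]\le\max(K,C')$, and $W\ge e^{\lambda n_{j_0}}$.
\end{proof}

\begin{theorem}\label{thm:kerr}
Under Assumption \ref{asm:kerr} there is $C_0$ with the following property. Let $\ell\ge2$, $q=\lceil C_0\log\ell\rceil$, $q\le N_s\le\infty$ and $T\ge\ell$. Build the robust block filters on cubes of side $\ell$ from the $q$-level truncation of the network, with noise rate of order $q^2$, and restart them at the multiples of $\ell$. For a suitable tiling, their estimates of the monitored quadratures and photon fluxes satisfy
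\[
\mathsf e\le C\,\frac{(\log\ell)^5}{\ell}.
\]
Suppose in addition that every cavity is heterodyned at a fixed rate $\eta>0$. Let $X$ be a Hermitian normally ordered polynomial of degree $r\ge1$ in $a,a^\dagger$. Then block computations estimate its copies at all cavities with average excess error at most $C(\log\ell)^p\ell^{-1/r}$, where $C$ and $p$ depend also on $X$ and $\eta$.
\end{theorem}
\begin{proof}
First let $N_s<\infty$, and fix a block and a window $[s,s+\ell]$. Let $\Pi$ project onto $n_j<q$ for all $j\in B^+$. For a local operator $h$ put $h'=\Pi_hh\Pi_h$, where $\Pi_h$ consists of the factors of $\Pi$ on the support of $h$. Let $H'$ be the sum of the $h'$ over the terms of $H$. From time $s$, let $\varrho'$ solve the SME with Hamiltonian $H'$ and the original channels, starting from
\begin{equation}\label{eq:trunc}
\varrho'_s=\Pi\varrho_s\Pi+\Tr[(1-\Pi)\varrho_s]\,|0\rangle\langle0| .
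\end{equation}
The channels never raise a photon number, so $\varrho'$ stays in the range of $\Pi$.

On that range we have a network with $q$ levels on $B^+$. It satisfies \ref{A2} there once time is measured in units of $1/G$, for an integer $G$ of order $q^2$. Apply Theorem \ref{thm:area} with Remark \ref{rem:start} and $\mu=1$ in these units. In the original units, and under the law of the primed system, the total excess error is at most
\[
CG\big(|B|+G\,b\,\ell\big)\log q .
\]
The outer factor $G$ accounts for the rescaling of photon fluxes. Summing as in Theorem \ref{thm:cost}(i) gives the average $Cq^4\log q/\ell$. In the heterodyne case, $X'$ is a linear combination of the identity and of rescaled words of length at most $r$, with coefficients polynomial in $q$. Theorem \ref{thm:words} then gives the average $Cq^p\ell^{-1/r}$.

It remains to pass from $\varrho'$ to $\varrho$. Let $h$ be a local polynomial of degree $r'$. The difference $h-h'$ annihilates all Fock states with $n_j<q-r'$ on the support of $h$, and $(h-h')(1+\sum_jn_j)^{-r'/2}$ is bounded, with the sum taken over that support. By Lemma \ref{lem:mom},
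\begin{equation}\label{eq:tail}
\Tr[\bar\rho_t(h-h')^2]\le Ce^{-\lambda q/2}.
\end{equation}
The Cauchy--Schwarz inequality gives
\[
\EQ\|[h-h',\varrho_t]\|_1\le2\big(\Tr[\bar\rho_t(h-h')^2]\big)^{1/2},\qquad \EQ\|\varrho_s-\varrho'_s\|_1\le3\big(\Tr[(1-\Pi)\bar\rho_s]\big)^{1/2}.
\]
Only $O(\ell^d)$ terms of $H$ have been changed. By \ref{F1} and \ref{F2}, applied around the primed propagator,
\begin{equation}\label{eq:close}
\sup_{s\le t\le s+\ell}\EQ\|\varrho_t-\varrho'_t\|_1\le C\ell^{d+1}e^{-\lambda q/4}.
\end{equation}

Let $X$ be one of the observables to be estimated, $\hat X_t$ its estimate, and $Z=X'-\hat X_t$. Then $\|Z\|$ is bounded by a polynomial in $q$. The function $\varrho\mapsto(\Tr[\varrho Z])^2/\Tr\varrho$ has gradient of norm at most $3\|Z\|^2$ on the positive cone. Its $\mathbb Q$-expectation is the excess error for $X'$. The excess errors for $X'$ in the two systems thus differ by at most $3\|Z\|^2$ times \eqref{eq:close}. Also $\E\,\pi_t(X-X')^2\le Ce^{-\lambda q/2}$, by \eqref{eq:tail}. For large $C_0$, both corrections are at most $C/\ell$. This proves the bounds for finite $N_s$.

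Finally, truncate an infinite-dimensional initial state at $N_s$ levels by the map in \eqref{eq:trunc}. This does not increase its exponential moments. The proof of \eqref{eq:close}, with all sites truncated and $s=0$, shows that the resulting operators $\varrho_t$ are Cauchy in $\EQ\|\cdot\|_1$ as $N_s\to\infty$. Their limit is the filter for $N_s=\infty$. By Lemma \ref{lem:mom}, $\Tr[\varrho_tX]$ also converges in $L^1(\mathbb Q)$ for polynomial $X$. The estimates $\hat X_t$ do not depend on $N_s$, so Fatou's lemma carries the bounds to the limit.
\end{proof}

One time step of the block filters takes $O(Mq^{3\ell^d})$ arithmetic operations, where $q$ and $\ell$ are fixed by the required accuracy. The corresponding count for the SME in \cite[Section 3.2]{EWP} is $O(MN_s^{3M})$.

\section{Conclusion}

With artificial noise at its boundary, a block filter loses to the exact quantum filter only an amount proportional to the space-time surface of the block. For lattice networks with bounded local terms and single-site detectors, any fixed average accuracy for the monitored observables can therefore be reached at a cost linear in the number of sites. The dependence of the cost on the accuracy is optimal under Assumption \ref{asm:prg}. The error bounds extend to few-site states under heterodyne detection, and to damped Kerr lattices under Assumption \ref{asm:kerr}.

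The guarantees are averages over sites and time, and they do not bound the error at a prescribed site and instant. We have not treated feedback, or detectors that mix the outputs of different sites. We do not claim that the exponents in Corollary \ref{cor:states}, or the logarithms in Theorem \ref{thm:kerr}, are optimal.

\end{document}
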